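# Gap and Rigidity Theorems for Discretization-Invariant Operators on Square Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

A discretization-invariant reconstruction network defines one operator on functions and evaluates it on any grid. For the Nemytskii neural operator (NNO), Xu, Tang and Li bound the aliasing error by $O(N^{-1})$ for piecewise Lipschitz features and show that it vanishes in an affine special case. We determine how far such results can be improved on the square grids of the $d$-torus.

We first prove a gap theorem for operators that are Lipschitz in the supremum norm and preserve bounded sets of $W^{s,\infty}$, for an integer $s\ge1$. Either such an operator commutes exactly with sampling on every grid, or its best implementation has worst-case error of order $N^{-s}$ over a $W^{s,\infty}$ ball, on at least half of all grids. We then classify the exact operators that increase Lipschitz constants by at most a factor $M$, up to an additive constant. Their output at $x$ depends on the input only through the points $Ax$, where $A$ is an integer matrix. Finally, we measure the $L^2$ distance from a non-pointwise NNO to these operators, uniformly over images with values in $[0,1]$. It has order exactly $M^{-d/2}$ for $d\ge2$, and it stays bounded away from zero for $d=1$.

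## 1. Introduction

Unrolled reconstruction networks interleave steps derived from a forward model with a learned prior. When the prior is a neural operator [2, 3], one set of parameters serves all grids, and the grid outputs should be samples of one continuum image.

Xu, Tang and Li [1] analyze this property for their NNO prior. Their Theorem 3.1 bounds the error at the nodes of an $N^d$ grid by a data-consistency term and an aliasing term. The latter is $O(N^{-1})$ for piecewise Lipschitz features. Their Corollary 3.2 shows that both terms vanish for Cartesian MRI with affine, position-independent pointwise maps, but such a network infers no unmeasured frequency from the data. This leaves open whether another architecture could converge faster, and whether a nonlinear, nonlocal network could have no discretization error at all.

Upper bounds are known for other architectures. Lanthaler, Stuart and Trautner [4] prove the rate $N^{-s}$ for Fourier neural operators on $H^s$ inputs with $s>d/2$, and Bendahi et al. [5] treat more general kernels and activations. Mis et al. [6] characterize the operators that are Hölder stable, in a Wasserstein metric, under changes of discretization. Exact consistency has been studied for functions that are determined by their discrete representations [7], and for warps that evaluate the input off the grid [8]. For a given functional such as the integral, lower bounds come from hiding a perturbation between the nodes [9]. To our knowledge, no earlier work determines the possible rates for general nonlinear operators, or identifies the operators whose error is zero.

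We prove three results for images on the torus.

First, under mild regularity assumptions, no worst-case rate lies between the classical one and zero (Section 3.1).

Second, if an operator with zero error amplifies Lipschitz constants by a bounded factor, it can move information only along the maps $x\mapsto Ax$ with integer $A$ (Section 3.2). The closest result we know is Panti's rigidity theorem for point maps that preserve denominators [10].

Third, these maps suffice to approximate every NNO when $d\ge2$, and we find the optimal rate. They do not suffice when $d=1$ (Section 3.3). The construction borrows the idea of expansion by integer matrices and Hecke operators [11, 12]; averages over $\mathrm{SL}_2(\mathbb Z)$ on the torus are estimated in [13]. The obstruction for $d=1$ uses almost invariant sets, as in [14, 15].

## 2. Method

### 2.1 Integral Networks

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $|\cdot|$ for the largest absolute entry of a vector or matrix, and for the induced distance to $0$ on $\mathbb T^d$. Let $\mathcal U$ be the set of Lipschitz images $v:\mathbb T^d\to[0,1]$. An *operator* is any map $F:\mathcal U\to C(\mathbb T^d)$. It is a *Nemytskii operator* if $Fv(x)$ depends only on $x$ and $v(x)$.

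Let $g_1,\dots,g_I$ and $\Phi$ be locally Lipschitz real functions. For a probability measure $\mu$ on $\mathbb T^d$, define recursively
$$
z_i^\mu(v)=\int g_i\big(\omega,v(\omega),z_1^\mu(v),\dots,z_{i-1}^\mu(v)\big)\,d\mu(\omega),\qquad i=1,\dots,I,
$$
and omit the superscript for Lebesgue measure. We call
$$
Gv(x)=\Phi\big(x,v(x),z(v)\big) \tag{1}
$$
an *integral network*.

Under the assumptions of [1, Theorem 3.1], the NNO prior is an integral network. Indeed, each spectral step adds to a feature field a trigonometric polynomial, whose coefficients are Lipschitz functions of finitely many Fourier coefficients of that field. All other steps are pointwise.

The whole unrolled map $u^0\mapsto u^K$, with the data $y$ fixed, is also an integral network when the measurements $(\mathcal Au)_j=\int a_ju$ have Lipschitz kernels $a_j$. This includes Cartesian MRI. The reason is that the gradient and proximal updates are
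$$
u-\tau\mathcal A^*(\mathcal Au-y)\qquad\text{and}\qquad u-\lambda\mathcal A^*(\mathrm{Id}+\lambda\mathcal A\mathcal A^*)^{-1}(\mathcal Au-y).
$$

### 2.2 Discretization Error and Exactness

As in [1], let $\Gamma_N=N^{-1}\mathbb Z^d/\mathbb Z^d$, let $\mathcal S_N$ denote sampling on $\Gamma_N$, and let $\|\cdot\|_N$ be the root mean square over the nodes. For an integer $s\ge1$, put $\mathcal U_s(L)=\{v\in\mathcal U:\|v\|_{W^{s,\infty}}\le L\}$. The error of the best implementation of $F$ is
$$
e_N(F;s,L)=\inf_{F_N}\ \sup_{v\in\mathcal U_s(L)}\big\|F_N(\mathcal S_Nv)-\mathcal S_NFv\big\|_N ,
$$
where $F_N$ ranges over all maps between arrays.

We call $F$ *exact on $\Gamma_N$* if $F_N\mathcal S_N=\mathcal S_NF$ on $\mathcal U$ for some $F_N$. Equivalently, inputs that agree on $\Gamma_N$ have outputs that agree on $\Gamma_N$. We call $F$ *exact* if this holds for every $N$. It is enough to require it for all large $N$: if $v=v'$ on $\Gamma_q$, compare both with an image equal to $v$ on $\Gamma_{qn}$ and to $v'$ on $\Gamma_{q(n+1)}$.

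We use two regularity conditions.

- $F$ is *$s$-regular* if it is Lipschitz for the supremum norm and $F(\mathcal U_s(L))$ is bounded in $W^{s,\infty}$ for every $L$.
- $F$ has *gain at most $M$* if there is $M_0$ such that $\operatorname{Lip}(Fv)\le M_0+M\operatorname{Lip}(v)$ for all $v\in\mathcal U$.

Every integral network is $1$-regular and has finite gain. The NNO prior, whose spatial maps are smooth, is $s$-regular for every $s$.

### 2.3 An Exact Version of an Integral Network

An integer matrix maps every $\Gamma_N$ into itself. We use this to give each output position its own quadrature rule.

Let $d\ge2$ and let $p$ be prime. For $t=0,\dots,p-1$, consider the lattice
$$
\Lambda_t=\{n\in\mathbb Z^d:\ n_1+n_2t+\dots+n_dt^{d-1}\equiv0 \pmod p\}.
$$
Discard $t$ if $\Lambda_t$ contains a nonzero vector with $|n|\le\rho_p:=\frac13\big(\frac p{2d}\big)^{1/d}$. For each remaining $t$, let $A_t$ be a matrix whose rows form a basis of $\Lambda_t$, with $|A_t|$ as small as possible. Let $J\le p$ be the number of these matrices. For $G$ as in (1), define
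$$
\mu_x=\frac1J\sum_t\delta_{A_tx},\qquad G_pv(x)=\Phi\big(x,v(x),z^{\mu_x}(v)\big). \tag{2}
$$
The operator $G_p$ has the same learned parameters as $G$, and its formula does not involve $N$.

## 3. Theoretical Analysis

We ask which rates can occur (Section 3.1), which operators are exact (Section 3.2), and what exactness costs (Section 3.3). All proofs are given in Appendix A.

### 3.1 A Gap in the Possible Rates

**Theorem 3.1.** *Let $d,s\ge1$ be integers.*

*(a) Let $F$ be $s$-regular. If $F$ is not exact on $\Gamma_q$, then there are $L,c,C>0$ such that*
$$
cN^{-s}\le e_N(F;s,L)+e_{N+q}(F;s,L)\le CN^{-s}\qquad\text{for all large }N.
$$
*In particular, if $e_N(F;s,L)=o(N^{-s})$ for every $L$, then $F$ is exact.*

*(b) An integral network is exact if and only if it is a Nemytskii operator.*

**Interpretation.** Unless the error is identically zero, it has order $N^{-s}$ for a set of $N$ of lower density at least $1/2$. For the NNO prior, the $O(N^{-1})$ estimate of [1] is uniform over Lipschitz balls of inputs. The theorem shows that this uniform rate is sharp for every parameter choice that makes the prior non-pointwise. No change of implementation improves it, and a $1$-regular replacement of the prior can improve it only by being exact. The lower bound is a worst case over a ball. It does not concern a single image or a fixed finite-dimensional family of images.

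### 3.2 Structure of Exact Operators

**Theorem 3.2.** *Let $F$ have gain at most $M$. Then $F$ is exact if and only if, for all $x\in\mathbb T^d$, $v,v'\in\mathcal U$ and $\delta\ge0$,*
$$
\Big(|v(Ax)-v'(Ax)|\le\delta|A|\ \text{ for all }A\in\mathbb Z^{d\times d}\Big)\ \Longrightarrow\ |Fv(x)-Fv'(x)|\le dM\delta. \tag{3}
$$

**Interpretation.** An exact operator of finite gain is a function of $x$ and the values $v(Ax)$. For $R\ge1$, the finitely many values with $|A|\le R$ determine its output to within $dM/R$, uniformly in $x$ and $v$. Integer matrices are therefore the only source of nonlocality available to it. The theorem assumes no linearity, no architecture and no continuity in $v$.

### 3.3 The Cost of Exactness

**Theorem 3.3.** *Let $d\ge2$ and let $G$ be an integral network. There is $C$ such that the following hold for every prime $p$.*

*(a) $G_p$ commutes with sampling on every grid, for every function $v:\mathbb T^d\to[0,1]$. Its grid maps are $C$-Lipschitz in $\|\cdot\|_N$ for all $N$, and its gain is at most $Cp^{1/d}$.*

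*(b) $\|G_pv-Gv\|_{L^2}\le Cp^{-1/2}$ for every Borel function $v:\mathbb T^d\to[0,1]$.*

No exact operator achieves a better order of accuracy for its gain. To state this, define
$$
\mathcal E(G,M)=\inf\Big\{\sup_{v\in\mathcal U}\|Fv-Gv\|_{L^2}:\ F\text{ is exact and has gain at most }M\Big\}.
$$

**Theorem 3.4.** *Let $G$ be an integral network that is not a Nemytskii operator. There are $c,C>0$ such that, for all $M\ge1$:*

*(a) if $d\ge2$, then $cM^{-d/2}\le\mathcal E(G,M)\le CM^{-d/2}$;*

*(b) if $d=1$, then $\mathcal E(G,M)\ge c$.*

**Interpretation.** For $d\ge2$ and Lipschitz measurement kernels, construction (2) removes both error terms of [1, Theorem 3.1] while changing the continuum network arbitrarily little in $L^2$. It needs neither affine pointwise maps nor band-limited inputs. The price is roughness: tolerance $\varepsilon$ requires a gain of order $\varepsilon^{-2/d}$, and this order suffices. For $d=1$, no finite gain is enough. There is no conflict with Theorem 3.1, because $G_p$ is a different continuum operator from $G$.

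## 4. Examples

**Half of the grids is optimal.** Let $Fv(x)=\frac12\big(v(x)+v(x+\frac12\mathbf e_1)\big)$, the fold-over caused by keeping every second line of k-space. It is $s$-regular for every $s$, exact on every even grid, and not exact on $\Gamma_1$. By Theorem 3.1, its error has order $N^{-s}$ on the odd grids. Thus the sum in Theorem 3.1(a) cannot be replaced by a single term.

**The weight $|A|$ is optimal.** The operator $Fv(x)=\sup_{A\ne0}v(Ax)/|A|$ is exact and has gain at most $d$. Fix $A_0\ne0$ and an $x$ for which the points $Ax$ are distinct. Take $v=0$, and let $v'$ be a narrow bump of height $1$ at $A_0x$. The hypothesis of (3) holds with $\delta=1/|A_0|$, and the outputs differ by $\delta$. One operator therefore attains (3), up to the factor $d^2$, at every $A_0$.

**Regularity is needed in Theorem 3.4.** Let $Fv(x)$ be the mean of $v$ over $\Gamma_q$ when $x$ has finite order $q$, and let it be $\int v$ otherwise. In every dimension, this rule commutes with sampling and equals $\int v$ almost everywhere. Its outputs are in general discontinuous.

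## 5. Conclusion

For $s$-regular operators on the square grids of the torus, the worst-case discretization rate can be improved beyond $N^{-s}$ only by making the error zero. Exact operators of finite gain read their input through integer matrices. They approximate every non-pointwise integral network at the sharp rate $M^{-d/2}$ for $d\ge2$, and cannot approximate it for $d=1$. Our construction reads up to $p+1$ input values per output pixel, and we have not tested it on reconstruction data. A fast version remains open.

## LLM Usage Statement

This paper was written by an AI model (Claude). The proofs have not been independently checked.

## Appendix A. Proofs for Section 3

### A.1 Setting and Conventions

Constants $c,C$ may change from line to line and never depend on $N$, $p$ or $M$.

Let $G$ be an integral network. By induction on $i$, all vectors $z^\mu(v)$ with $0\le v\le1$ lie in one compact box. There the functions $g_i$ and $\Phi$ are bounded and Lipschitz. We use the following facts.

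**(F1)** $|z^\mu(v)-z^\mu(v')|\le C\int|v-v'|\,d\mu$.

**(F2)** With $h_i=g_i(\cdot,v(\cdot),z^\nu_1(v),\dots,z^\nu_{i-1}(v))$,
$$
|z^\mu(v)-z^\nu(v)|\le C\sum_i\Big|\int h_i\,d\mu-\int h_i\,d\nu\Big|.
$$
Here $\|h_i\|_\infty\le C$ and $\operatorname{Lip}(h_i)\le C(1+\operatorname{Lip}v)$.

**(F3)** If $G$ is not a Nemytskii operator, there are $v_0,v_1\in\mathcal U$, an open ball $W$ and $\gamma>0$ such that $\varphi=v_1-v_0$ vanishes on $W\cup\{0\}$ and $Gv_1-Gv_0\ge\gamma$ on $W$.

**(F4)** (Schur test.) A nonnegative matrix with row sums at most $\alpha$ and column sums at most $\beta$ has $\ell^2$ operator norm at most $\sqrt{\alpha\beta}$.

For (F1) and (F2), the $i$-th difference is at most the stated integral term plus $C$ times the earlier differences, so induction applies.

For (F3), take $x_0,v_0,v_1$ with $v_0(x_0)=v_1(x_0)$ and $Gv_0(x_0)<Gv_1(x_0)$. Multiply $v_1-v_0$ by a Lipschitz cutoff that vanishes near $x_0$ and $0$ and equals $1$ outside a set of small measure. The strict inequality at $x_0$ persists by (F1), and it extends to a ball by continuity.

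### A.2 Two Lemmas

**Lemma A.1 (Neighboring grids).** *Let $F$ be exact with gain at most $M$. Let $t=a/(qr)$ with integers $q,r\ge1$ and $\gcd(a,q)=1$, and let $x\in\Gamma_r+t\mathbf e_i$. Suppose that $v,v'\in\mathcal U$ satisfy*
$$
|v-v'|(\omega+tn)\le\delta|n|\qquad\text{for all }\omega\in\Gamma_r,\ n\in\mathbb Z^d .
$$
*Then $|Fv(x)-Fv'(x)|\le M\delta$.*

*Proof.* Choose integers $a',q'$ with $a'q-aq'=1$ and $q'$ large. Put
$$
h=\frac1{qq'r},\qquad t'=t+h=\frac{a'}{q'r},\qquad x'=x+h\mathbf e_i .
$$
Then $x\in\Gamma_{qr}$ and $x'\in\Gamma_{q'r}$.

Let $X\in\Gamma_{qr}$ and $X'\in\Gamma_{q'r}$. Write $X'-X=hn$ with $n\in\mathbb Z^d$ and $|X'-X|=h|n|$. Then
$$
X-tn=X'-t'n\in\Gamma_{qr}\cap\Gamma_{q'r}=\Gamma_r ,
$$
so $|v(X)-v'(X)|\le\delta|n|$. With $L=\max(\operatorname{Lip}v,\operatorname{Lip}v')$, this gives
$$
|v(X)-v'(X')|\le(\delta/h+L)\,|X-X'| .
$$
Hence the function equal to $v$ on $\Gamma_{qr}$ and to $v'$ on $\Gamma_{q'r}$ is well defined and $(\delta/h+L)$-Lipschitz. A real Lipschitz function on a subset of a metric space extends with the same constant [16]. Clipping the extension to $[0,1]$ gives $w\in\mathcal U$. By exactness on both grids,
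$$
|Fv(x)-Fv'(x')|=|Fw(x)-Fw(x')|\le M\delta+(M_0+ML)h .
$$
Let $q'\to\infty$ and use the continuity of $Fv'$. ∎

The next lemma is a square-root bound of the kind familiar for Hecke operators [12]. We give a direct proof.

**Lemma A.2 (Averages over integer matrices).** *Let $d\ge2$ and $Qh(x)=\int h\,d\mu_x$. With $C$ depending only on $d$, we have $J\ge p/2$, $|A_t|\le Cp^{1/d}$, and*
$$
\Big\|Qh-\int h\Big\|_{L^2}\le Cp^{-1/2}\|h\|_{L^2}.
$$
*Moreover, $\|Qh\|_N\le C\|h\|_N$ for every $N$ and every function $h$ on $\Gamma_N$.*

*Proof.* *The matrices.* Each $\Lambda_t$ has index $p$ and contains $p\mathbb Z^d$. The lattices are distinct, because $(-t,1,0,\dots,0)$ lies only in $\Lambda_t$. Counting the roots of a nonzero polynomial modulo $p$ gives:

(i) Each $n\notin p\mathbb Z^d$ lies in at most $d-1$ of the lattices $\Lambda_t$.

There are at most $(3\rho_p)^d=p/(2d)$ nonzero vectors with $|n|\le\rho_p$, and none lies in $p\mathbb Z^d$. Thus at most $p/2$ values of $t$ are discarded.

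By Hermite's inequality, a lattice of covolume $p$ has a basis whose lengths have product at most $Cp$. For a retained $t$, each length exceeds $\rho_p$. Each is therefore at most $Cp/\rho_p^{d-1}\le Cp^{1/d}$.

Put $B_t=A_t^{\mathsf T}$, so that $B_t\mathbb Z^d=\Lambda_t$ and $|\det B_t|=p$. We claim:

(ii) For each $k\notin p\mathbb Z^d$, at most $C$ values of $t$ satisfy $B_tk\in p\mathbb Z^d$.

For such $t$, the rows of $B_t$ lie in the lattice $\{n:n\cdot k\equiv0\bmod p\}$. This lattice has index $p$, so the rows form a basis of it. For two such values $t,t'$, the matrix $B_{t'}B_t^{-1}$ is therefore integral. By Cramer's rule its entries are at most $Cp^{1/d}p^{(d-1)/d}/p=C$ in absolute value. Since the $B_t$ are distinct, (ii) follows.

*The continuum bound.* Composition with $A_t$ sends the Fourier mode $k$ to the mode $B_tk$. On nonzero modes, $JQ$ is thus the matrix whose $(l,k)$ entry counts the $t$ with $B_tk=l$. Let $o(k)$ be the largest $j$ with $k\in p^j\mathbb Z^d$. Split the pairs $(t,k)$ into two types.

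- *Type I: $o(B_tk)=o(k)$.* For $l=B_tk$, the vector $l/p^{o(l)}$ lies in $\Lambda_t\setminus p\mathbb Z^d$. By (i) and the injectivity of $B_t$, each $l$ arises from at most $d-1$ pairs. Each $k$ occurs in at most $J$ pairs.
- *Type II: $o(B_tk)>o(k)$.* By (ii), applied to $k/p^{o(k)}$, each $k$ occurs in at most $C$ pairs. Each $l$ arises from at most $J$ pairs.

By (F4), $JQ$ has norm at most $C\sqrt J$ on functions of mean zero. Since $Q$ fixes constants, the first bound follows.

*The grid bound.* Write $N=p^eN_0$ with $p\nmid N_0$. The modes now lie in $(\mathbb Z/N\mathbb Z)^d$, and we cap $o(k)$ at $e$. Each $B_t$ is at most $p$-to-one on these modes, because its cokernel is a quotient of $\mathbb Z^d/\Lambda_t$.

For $o(k)<e$, the two counts above remain valid once the number of pairs per $l$ is multiplied by $p$. The modes with $o(k)=e$ form a copy of $(\mathbb Z/N_0\mathbb Z)^d$, which each $B_t$ permutes. By (F4), $JQ$ has norm at most $C\sqrt{pJ}+J\le CJ$. ∎

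### A.3 Proof of Theorem 3.1

*(a), upper bound.* Tensor-product interpolation on $s^d$ neighboring nodes reproduces Taylor polynomials of degree $s-1$. Hence two elements of $\mathcal U_s(L)$ with the same samples differ by at most $CLN^{-s}$ in the supremum norm. Let $F_N$ apply $\mathcal S_NF$ to any element of $\mathcal U_s(L)$ with the given samples. Since $F$ is Lipschitz, the error is $O(N^{-s})$.

*(a), lower bound.* There are $v,v'\in\mathcal U$ that agree on $\Gamma_q$, and $x_0\in\Gamma_q$ with $Fv(x_0)\ne Fv'(x_0)$. Mollify both images and cut off their difference near $\Gamma_q$. These changes can be made arbitrarily small in the supremum norm. We may therefore assume that $v,v'$ are smooth and that, for some $\rho_0>0$, the function $\varphi=v'-v$ vanishes wherever $|qx|\le\rho_0$.

*A path of invisible steps.* Choose a smooth $\chi:\mathbb T^d\to[0,1]$ with $\chi(0)=0$ and $\chi(x)=1$ for $|x|\ge\rho_0$. Let $N'=N+q$ and define
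$$
v_j=v+jN^{-s}\varphi\quad(0\le j\le N^s),\qquad w_j=v_j+N^{-s}\chi(N\cdot)\,\varphi\quad(0\le j<N^s).
$$
These are pointwise convex combinations of $v$ and $v'$. They lie in $\mathcal U_s(L)$ for some $L$ independent of $N$ and $j$. Write $e_N=e_N(F;s,L)$.

On $\Gamma_N$ we have $w_j=v_j$. For $x\in\Gamma_{N'}$ we have $Nx=-qx$, so $\chi(Nx)\varphi(x)=\varphi(x)$ and $w_j(x)=v_{j+1}(x)$. Put
$$
f=\sum_{j<N^s}(Fw_j-Fv_j),\qquad g=\sum_{j<N^s}(Fv_{j+1}-Fw_j).
$$
Then $f+g=Fv'-Fv$. Two inputs in $\mathcal U_s(L)$ with the same samples on $\Gamma_N$ have sampled outputs within $2e_N$ of each other. Therefore
$$
\|\mathcal S_Nf\|_N\le2N^se_N,\qquad\|\mathcal S_{N'}g\|_{N'}\le2N^se_{N'} . \tag{4}
$$

Each summand $u$ of $g$ satisfies $\|u\|_\infty\le CN^{-s}$ and $\|u\|_{W^{s,\infty}}\le C$. The Landau–Kolmogorov inequality
$$
\operatorname{Lip}u\le C\big(N\|u\|_\infty+N^{1-s}\|u\|_{W^{s,\infty}}\big)
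$$
gives $\operatorname{Lip}u\le CN^{1-s}$. Summing, we get $\operatorname{Lip}g\le C_1N$.

*The two grids nearly coincide near $x_0$.* Choose $\gamma,\rho>0$, independent of $N$, such that $q\rho<1/2$, $C_1q\rho\le\gamma$, and $|Fv'-Fv|\ge2\gamma$ on the ball $|x-x_0|\le\rho$.

For large $N$, this ball contains at least $(\rho N)^d$ nodes $x\in\Gamma_N$. Each satisfies $N'x=q(x-x_0)$, so there is $x'\in\Gamma_{N'}$ with $|x-x'|\le q\rho/N'$. The map $x\mapsto x'$ is injective, since $2q\rho/N'<1/N$. Moreover,
$$
|f(x)|+|g(x')|\ge|f(x)+g(x)|-C_1q\rho\ge\gamma .
$$
Take the $\ell^2$ norm over these nodes and use (4) and $N'\le2N$:
$$
\gamma(\rho N)^{d/2}\le2N^s(2N)^{d/2}(e_N+e_{N'}).
$$
This is the lower bound.

*(b)* Nemytskii operators are exact. Otherwise use (F3), and choose $N$ such that there is $x\in\Gamma_N\cap W$. Cutting off $\varphi$ near $\Gamma_N$ gives $w\in\mathcal U$ that equals $v_0$ on $\Gamma_N$ and is arbitrarily close to $v_1$ in $L^1$. Since $w(x)=v_1(x)$, (F1) gives $Gw(x)-Gv_0(x)\ge\gamma/2$. Thus $G$ is not exact on $\Gamma_N$. ∎

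### A.4 Proof of Theorem 3.2

Since $A\Gamma_N\subset\Gamma_N$, the case $\delta=0$ of (3) implies exactness.

Conversely, let $F$ be exact. The hypothesis of (3) with $A=0$ says that $v(0)=v'(0)$. For such $v,v'$, put
$$
D(x)=\sup_{A\ne0}\frac{|v(Ax)-v'(Ax)|}{|A|}.
$$
We must show that $|Fv-Fv'|\le dMD$. The function $D$ is continuous, being a uniform limit of finite maxima. It therefore suffices to treat the dense set of points $x=(a_1/q_1,\dots,a_d/q_d)$, where the $q_i$ are distinct primes and $q_i\nmid a_i$.

Let $N=q_1\cdots q_d$, so that $\Gamma_N=\bigoplus_i\Gamma_{q_i}$. Every $X\in\Gamma_N$ can be written as $\sum_i(a_i/q_i)n_i$, where $n_i\in\mathbb Z^d$ is unique modulo $q_i$. Let $\nu_i(X)$ be the least possible value of $|n_i|$. The matrix with these minimal columns sends $x$ to $X$. Hence
$$
|v-v'|(X)\le D(x)\max_i\nu_i(X),
$$
including at $X=0$.

Let $P_i$ be the set of $X\in\Gamma_N$ for which $i$ is the first index attaining this maximum. Put $v^{(0)}=v$ and $v^{(d)}=v'$. For $0<i<d$, choose any $v^{(i)}\in\mathcal U$ equal to $v'$ on $P_1\cup\dots\cup P_i$ and to $v$ on the rest of $\Gamma_N$. Then
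$$
|v^{(i)}-v^{(i-1)}|\le D(x)\,\nu_i\qquad\text{on }\Gamma_N .
$$

Apply Lemma A.1 with $q=q_i$, $r=N/q_i$ and $a=a_ir$, so that $t=a_i/q_i$. We have $x-t\mathbf e_i\in\Gamma_r$, and $\nu_i(\omega+tn)\le|n|$ for $\omega\in\Gamma_r$. The lemma gives $|Fv^{(i)}(x)-Fv^{(i-1)}(x)|\le MD(x)$. Summing over $i$ completes the proof. ∎

### A.5 Proof of Theorem 3.3

*(a)* For $x\in\Gamma_N$, the measure $\mu_x$ is supported on $\Gamma_N$. Formula (2) then uses only $\mathcal S_Nv$, so $G_p$ commutes with sampling.

By (F1),
$$
|G_pv-G_pv'|\le C\big(|v-v'|+Q|v-v'|\big).
$$
The grid bound of Lemma A.2 gives the uniform Lipschitz constant.

Finally, apply (F2) with $\mu=\mu_x$ and $\nu=\mu_{x'}$. Since $|A_tx-A_tx'|\le d|A_t||x-x'|$, we obtain $\operatorname{Lip}(G_pv)\le Cp^{1/d}(1+\operatorname{Lip}v)$.

*(b)* Apply (F2) with $\mu=\mu_x$ and with $\nu$ equal to Lebesgue measure. The functions $h_i$ are bounded and do not depend on $x$, and
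$$
|G_pv(x)-Gv(x)|\le C\sum_i\Big|Qh_i(x)-\int h_i\Big| .
$$
Take $L^2$ norms and use Lemma A.2. ∎

### A.6 Proof of Theorem 3.4

*(a), upper bound.* Let $C_0$ be the constant of Theorem 3.3, and put $P=(M/C_0)^d$. If $P\ge2$, take $F=G_p$ with a prime $p\in(P/2,P]$, which exists by Bertrand's postulate. Otherwise $M$ is bounded, and $F=0$ suffices.

For both lower bounds, fix $v_0,v_1,\varphi,W,\gamma$ as in (F3), and write $\operatorname{vol}$ for Lebesgue measure. Let $F$ be exact with gain at most $M$, and let $\varepsilon=\sup_{v\in\mathcal U}\|Fv-Gv\|_{L^2}$.

*(a), lower bound.* We combine Theorem 3.2 with Le Cam's two-point method [17].

*Random stripes.* Let $b_1,\dots,b_n$ be the piecewise linear partition of unity on $\mathbb T$ with $n$ equally spaced knots. For $\xi\in[0,1]^n$, define $V_\xi\in\mathcal U$ by
$$
V_\xi(x)=v_0(x)+\varphi(x)\sum_k\xi_kb_k(x_1).
$$
Since $\varphi=0$ on $W$, (F1) gives
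$$
|GV_\xi(x)-GV_{\xi'}(x)|\le\frac Cn\sum_k|\xi_k-\xi_k'|\qquad(x\in W). \tag{5}
$$
Since $\varphi(0)=0$, Theorem 3.2 shows that $FV_\xi(x)$ is Lipschitz in $\xi$, uniformly in $x$. It is therefore jointly continuous.

Let $\zeta_1,\dots,\zeta_n$ be independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. For $\theta\in[\sigma,1-\sigma]$, put $\xi^\theta_k=\theta+\sigma\zeta_k$ and
$$
m_x(\theta)=\mathbb E\,GV_{\xi^\theta}(x),\qquad r_x(\theta)=\Big(\mathbb E\big(FV_{\xi^\theta}(x)-m_x(\theta)\big)^2\Big)^{1/2}.
$$
By (5), we can fix $\sigma\in(0,1/4)$, independent of $n$ and $F$, such that
$$
m_x(1-\sigma)-m_x(\sigma)\ge\gamma/2\qquad(x\in W).
$$
By (5) and the Efron–Stein inequality, $GV_{\xi^\theta}(x)$ has variance at most $C/n$ on $W$. Minkowski's inequality and Fubini's theorem then give
$$
\Big(\int_Wr_x(\theta)^2\,dx\Big)^{1/2}\le\varepsilon+Cn^{-1/2}. \tag{6}
$$

*Few stripes matter at one point.* Let $R=\lceil8dM/\gamma\rceil$ and fix $x\in W$. Let $H$ be the set of $k$ such that $b_k((Ax)_1)\ne0$ for some integer matrix with $|A|\le R$. Only the first row of $A$ enters, so $\#H\le K:=2(2R+1)^d$. Put
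$$
T=\lceil\pi\sqrt K/\sigma\rceil,\qquad\eta=(1-2\sigma)/T,\qquad\theta_j=\sigma+j\eta\quad(0\le j\le T).
$$

Fix $j<T$, and let $Y$ be obtained from $\xi^{\theta_j}$ by adding $\eta$ to the coordinates in $H$. The images $V_Y$ and $V_{\xi^{\theta_{j+1}}}$ agree at $Ax$ for $|A|\le R$, and they differ by at most $\eta$ everywhere. Theorem 3.2 gives
$$
|FV_Y(x)-FV_{\xi^{\theta_{j+1}}}(x)|\le dM\eta/R. \tag{7}
$$

*These stripes do not reveal the shift.* The square root of the density of $\zeta_k$ has a derivative of $L^2$ norm $\pi/2$, and squared Hellinger distance is subadditive over products. Hence the densities $P_0,P_1$ of $\xi^{\theta_j}$ and $Y$ satisfy
$$
\frac12\int|P_0-P_1|\le\big\|\sqrt{P_0}-\sqrt{P_1}\big\|_{L^2}\le\frac{\pi\eta\sqrt K}{2\sigma}\le\frac12 .
$$
The measure with density $\min(P_0,P_1)$ thus has mass at least $1/2$. In its $L^2$ space, compare the function $\xi\mapsto FV_\xi(x)$ with the two constants $m_x(\theta_j)$ and $m_x(\theta_{j+1})$. The triangle inequality and (7) give
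$$
\frac{|m_x(\theta_{j+1})-m_x(\theta_j)|}{\sqrt2}\le r_x(\theta_j)+r_x(\theta_{j+1})+\frac{dM\eta}R .
$$

Summing over $j$, we get
$$
\frac\gamma{2\sqrt2}\le2\sum_{j=0}^Tr_x(\theta_j)+\frac\gamma8 ,
$$
so $\sum_jr_x(\theta_j)\ge\gamma/10$ for every $x\in W$. Take the $L^2(W)$ norm, use (6), and let $n\to\infty$:
$$
\varepsilon\ge\frac{\gamma\operatorname{vol}(W)^{1/2}}{10(T+1)}\ge cM^{-d/2}.
$$

*(b)* Let $d=1$. For images $w$ equal to $v_0$ on $W$, the functions $Gw=\Phi(\cdot,v_0(\cdot),z(w))$ are uniformly Lipschitz on $W$. Shrink $W$, independently of $F$, so that each oscillates by at most $\gamma/8$ on it. At the center of $W$, $Gw$ differs from one of $Gv_0,Gv_1$ by at least $\gamma/2$. Thus every such $w$ satisfies
$$
|Gw-Gv_i|\ge\gamma/4\ \text{ on }W\qquad\text{for some }i\in\{0,1\}. \tag{8}
$$

*An almost invariant function.* Fix an integer $R\ge2$. We construct an even trigonometric polynomial $f$ such that
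$$
\|f(k\cdot)-f\|_{L^2}\le R^{-2}\qquad(1\le k\le R), \tag{9}
$$
and such that $E_0=W\cap\{f<0\}$ and $E_1=W\cap\{f>1\}$ both have measure at least $\operatorname{vol}(W)/9$.

Let $S$ consist of the integers $\prod_{p\le R}p^{e_p}$ with $0\le e_p<\ell$, where $p$ runs over primes. Put
$$
f_0(x)=\sqrt{2/\#S}\,\sum_{a\in S}\cos(2\pi ax).
$$
This function has mean $0$ and norm $1$. For $1\le k\le R$,
$$
\|f_0(k\cdot)-f_0\|_{L^2}^2=\frac{\#(kS\,\triangle\,S)}{\#S}\to0\qquad(\ell\to\infty).
$$
Fix $\ell$ so that $f_0$ satisfies (9), and let $f(x)=m^{-1/2}\sum_{j=1}^mf_0(n^jx)$. For $n>R\max S$, the $m$ summands of $f(k\cdot)-f$ have disjoint spectra, so $f$ also satisfies (9).

As $n\to\infty$, the law of $(x,nx,\dots,n^mx)$ tends to the uniform law on $\mathbb T^{m+1}$, as one checks on characters. Hence the law of $f$ on $W$ tends to that of a normalized sum of $m$ independent copies of $f_0$. As $m\to\infty$, this tends to the standard normal law. That law gives both $(-\infty,0)$ and $(1,\infty)$ mass greater than $1/9$. Choosing first $m$ and then $n$ large gives the required $f$.

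*Conclusion.* Let $w=v_0+\varphi\min(1,\max(0,f))\in\mathcal U$, and take $i$ from (8). For $x\in E_i$ and $k\in\mathbb Z$,
$$
|w-v_i|(kx)\le\min\big(1,|f(kx)-f(x)|\big).
$$
The left side vanishes at $k=0$ because $\varphi(0)=0$. Since $f$ is even, Theorem 3.2 gives
$$
|Fw(x)-Fv_i(x)|\le M\Big(\frac1R+\sum_{k=1}^R|f(kx)-f(x)|\Big)\qquad(x\in E_i).
$$
By (8) and (9),
$$
\frac{\gamma\operatorname{vol}(W)^{1/2}}{12}\le\|Gw-Gv_i\|_{L^2(E_i)}\le2\varepsilon+\frac{2M}R .
$$
Letting $R\to\infty$ yields $\varepsilon\ge\gamma\operatorname{vol}(W)^{1/2}/24$, which does not depend on $M$. ∎
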